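# Limits on Model Order in Distributed Design of Glocal Controllers for Generic Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the design models can be in distributed design of glocal (global/local) controllers. Hierarchical model decomposition gives each designer a reduced-order model and accepts any controller that stabilizes it, but its exact form needs a symmetric network. We consider all linear time-invariant schemes that offer the same freedom through stable observers and input filters, on undirected networks of second-order oscillators with generic parameters. Suppose that $\nu$ modes must be moved and that each cluster is connected and has at most $b$ boundary nodes. We prove that at most $f(b)$ local subcontrollers can take charge of any of these modes, where $f(b)$ depends on neither the size nor the topology of the network. Hence some model has order at least $\nu/(f(b)+1)$. If the clusters are coupled with rank one, as exact decomposition requires, the optimal largest order is exactly $\lceil\nu/2\rceil$. Conversely, we construct sparse networks showing that $f(b)\ge 2^{b-1}$. With $n$ nodes and generic parameters, they admit models of order at most $2\log_2 n$, although their filters are computed from the whole network.

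## I. Introduction

Large networks such as power grids are run by many parties, each of which prefers to tune its controller from a small model without consulting the others. This way of working is called *distributed design* [2]. Sasahara, Ishizaki, Imura, Sandberg, and Johansson [1] developed it for glocal controllers, in which every cluster has a local subcontroller and one global subcontroller acts on all clusters. Their *hierarchical model decomposition* rewrites the network as a cascade of reduced-order models. Each designer receives one model and may use *any* controller that stabilizes it. For $n$ oscillators, the largest model order can be as low as $2\sqrt n$.

An exact decomposition needs a strong symmetry. For other networks, [1] offers a robust decomposition, in which the global subcontroller must stabilize a system containing an error state as large as the network itself. One may suspect that better observers, dynamic input filters, or a different hierarchy would spread the burden again.

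Our aim is to decide whether they can. We allow arbitrary stable linear observers and input filters and arbitrary models. We keep the glocal information structure and each designer's freedom to use every stabilizing controller. For undirected oscillator networks with generic parameters, in which $\nu$ modes must be moved, we obtain three results.

First, when the clusters are coupled with rank one, the optimal largest model order is $\lceil\nu/2\rceil$. An arbitrarily small perturbation of a decomposable network can therefore raise it from at most $2\sqrt n$ to $n$.

Second, and this is the main result, a bound linear in $\nu$ holds for *every* topology, provided that the clusters are connected and have at most $b$ boundary nodes each. If the local models have bounded order, the global model must retain all but a bounded number of the $\nu$ modes.

Third, the constant in this bound must be at least exponential in $b$. We construct networks with logarithmic boundaries on which every model has logarithmic order.

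### Related work

Limitations of distributed design were established in [2], [3] as bounds on the cost attainable with limited model information. The restriction studied here is of a different kind, since our filters may be computed from the complete network model.

Retrofit control [4] is the decentralized predecessor of [1]. Ishizaki et al. [5] characterize the subcontrollers that preserve stability for *all* environments. We fix one known network, which permits more designs, as Sec. IV shows. Our Proposition 1 is a preliminary step that adapts the Youla-parameter argument of [5] and the analysis of triangular plants by Lessard, Kristalny, and Rantzer [6]. We know of no earlier published lower bound on model order that covers all observers and input filters.

Classical decentralized pole placement [7], [8] designs the subcontrollers jointly or sequentially. Assigning separate modes to separate damping controllers through filtering has been pursued for power systems [9]. Our results limit how far such an assignment can be carried out exactly with local signals.

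The proofs borrow three ideas. Counting transcendence degrees to rule out bilinear nulling conditions comes from interference alignment [10], [11]. There the channel matrices are generic, whereas the transfer matrix of a sparse network is not. We bridge this gap with the rooted grid theorem of Marx, Seymour, and Wollan [12] and a variant of the fact that well-connected planar resistor networks have generic response matrices [13].

### Organization and Notation

Sec. II states the problem. Sec. III gives the lower bounds, Sec. IV the construction, and Sec. V two examples. Sec. VI concludes, and all proofs are in the Appendix.

We write $\mathbb F=\mathbb R(s)$, and ranks and spans of rational matrices are taken over $\mathbb F$. The symbols $X[S,T]$ and $x[S]$ denote a submatrix and a subvector, $e_k$ a unit vector, and ${\rm D}(\cdot)$ a block diagonal matrix. A minor of an $n\times n$ matrix is *proper* if its size is less than $n$. The state dimension of a system $\Xi$ is ${\rm ord}\,\Xi$.

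## II. Problem Formulation

### A. Motivating Example

As in the examples of [1], consider the oscillators

$$
m_k\ddot\theta_k+d_k\dot\theta_k+v_k=u_k,\qquad v_k=\sum_l\alpha_{kl}(\theta_k-\theta_l),\qquad k=1,\dots,n. \tag{1}
$$

Take the complete graph with unit weights on $n=r^2$ nodes. Divide it into $r$ clusters of $r$ nodes, and let $(m_k,d_k)$ be constant on each cluster.

The cluster averages obey a system of order $2r$ driven by the average inputs. In each cluster, the deviations from the average obey a system of order $2(r-1)$ driven by the zero-sum part of that cluster's input. The network is the direct sum of these systems. Thus $r+1$ designers can independently place all $2n$ eigenvalues, using models of order at most $2\sqrt n$.

If the $m_k$ and $d_k$ are now perturbed slightly, the direct sum disappears. We ask whether any other scheme recovers small models.

### B. System Description

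Let $\Gamma$ be a connected simple graph on $\mathcal V=\{1,\dots,n\}$. Consider (1) with $m_k>0$, $d_k\in\mathbb R$, and weights $\alpha_{kl}=\alpha_{lk}$ that are positive on edges and zero elsewhere. With the weighted Laplacian $L$, put

$$
M(s)={\rm D}(m_ks^2+d_ks)+L,\qquad G=M^{-1},\qquad \chi=\det M .
$$

Then $\theta=Gu$. The $2n$ roots of $\chi$ are the *modes*, and one of them is zero.

Fix a required decay rate $\sigma\ge0$. Throughout, *stable* means that all eigenvalues have real part less than $-\sigma$. Modes that violate this requirement are *critical*. Their number is $\nu$, and $\chi_{\rm c}$ is the corresponding monic factor of $\chi$. If $\sigma\ge d_k/m_k$ for all $k$, then $\nu=2n$. This follows from the scalar quadratic equation $x^*M(\lambda)x=0$ for a null vector $x$ of $M(\lambda)$.

The nodes are partitioned into clusters $\mathcal I_1,\dots,\mathcal I_N$, where $N\ge2$, and $P_i$ embeds vectors on $\mathcal I_i$ into $\mathbb R^n$. The *boundary* $S_i\subset\mathcal I_i$ consists of the nodes with a neighbor outside $\mathcal I_i$.

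**Assumption 1.** The $m_k$ and $d_k$ are algebraically independent over the field $\mathbb Q(\alpha)$ generated by the weights.

**Assumption 2.** The edge weights are algebraically independent over $\mathbb Q$.

For any weights, Assumption 1 holds for almost all $(m,d)$. Both assumptions hold for almost all $(m,d,\alpha)$.

### C. Problem Formulation

**Definition 1 (Design Scheme).** A *scheme* consists of stable proper filters $V_i,\Phi_i$ and stabilizable and detectable models $\Xi_i$ for $i=0,\dots,N$. All are real, finite-dimensional, linear, and time-invariant. The filters are connected by

$$
\begin{aligned}
u&=V_0\hat u_0+\textstyle\sum_{i=1}^NP_iV_i\hat u_i,\\
\psi_i&=\Phi_i\big(\theta[\mathcal I_i],\dot\theta[\mathcal I_i],v[\mathcal I_i],\hat u_i,\hat u_0\big),\quad i=1,\dots,N,\\
\psi_0&=\Phi_0\big(\theta,\dot\theta,\hat u_0,\dots,\hat u_N\big).
\end{aligned}\tag{2}
$$

The input and output of $\Xi_i$ have the dimensions of $\hat u_i$ and $\psi_i$, which are arbitrary. Let $\mathcal K_i$ be the set of strictly proper controllers that internally stabilize $\Xi_i$. The scheme is *valid* if $\hat u_i=K_i\psi_i$, $i=0,\dots,N$, internally stabilizes (1) and (2) for every tuple in $\mathcal K_0\times\dots\times\mathcal K_N$.

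The controllers of [1, Theorems 3 and 5] have this form, with $\sigma=0$, constant $V_i$, and functional observers as the local $\Phi_i$. Requiring validity only for strictly proper controllers makes our lower bounds stronger.

Two features inherited from [1] are essential. The filters close no feedback loop of their own, and the controllers are subject to no gain or passivity constraint. Our bounds say nothing about designs that give up either feature.

**Problem 1.** Determine how small the orders of $\Xi_0,\dots,\Xi_N$ can be in a valid scheme.

## III. Lower Bounds via Mode Ownership

### A. Definition of Mode Ownership

With generic components, every mode is present at every node.

**Lemma 1.** Under Assumption 1, the following hold.

(a) Every mode $\lambda$ is simple. The residue of $G$ at $\lambda$ is $c_\lambda c_\lambda^{\sf T}$, where $M(\lambda)c_\lambda=0$ and $c_\lambda$ has no zero entry.

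(b) No proper principal minor of $M$ vanishes at a mode.

(c) A proper minor of $M$ that vanishes at a nonzero mode is identically zero.

Let $H=(H_{ij})$ be the transfer matrix from $(\hat u_j)$ to $(\psi_i)$, and let $\hat H_i$ be that of $\Xi_i$. Definition 1 does not prescribe a hierarchy, but it forces one.

**Proposition 1 (Cascade Structure).** Under Assumption 1, a valid scheme has $H_{ii}=\hat H_i$ for all $i$, and $H$ is block lower triangular in some ordering of the indices. Each critical mode is a pole of exactly one $H_{ii}$.

**Definition 2 (Mode Ownership).** Subcontroller $i$ *owns* the critical modes that are poles of $H_{ii}$. It is an *owner* if it owns at least one.

The order of $\Xi_i$ is at least the number of modes that subcontroller $i$ owns. Hence a valid scheme with at most $J$ local owners satisfies

$$
{\rm ord}\,\Xi_0+J\max_{i\ge1}{\rm ord}\,\Xi_i\ \ge\ \nu . \tag{3}
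$$

To bound $J$, we pass to an algebraic object. We say that $p\in\mathbb F^n$ *sees* a mode $\lambda$ if $p$ is finite at $\lambda$ and $c_\lambda^{\sf T}p(\lambda)\ne0$. If $p$ and $q$ both see $\lambda$, then $p^{\sf T}Gq$ has a pole there and is therefore nonzero.

**Definition 3 (Chain).** A *chain* of length $J$ consists of distinct clusters, relabeled $1,\dots,J$, distinct modes $\lambda_k$, and vectors $p_k,q_k\in\mathbb F^n$ that are supported on $S_k$ and see $\lambda_k$, such that

$$
p_i^{\sf T}Gq_j=0\qquad\text{for all } i<j. \tag{4}
$$

**Lemma 2.** Under Assumption 1, a valid scheme with $J$ local owners yields a chain of length $J$.

### B. Motivating Example Revisited

If (1) has an exact hierarchical model decomposition, then [1, Theorem 1] forces $\alpha_{kl}/m_k$ to be constant over $k\in\mathcal I_i$ for each $l\notin\mathcal I_i$. Consequently,

$$
{\rm rank}\,L[\mathcal I_i,\mathcal V\setminus\mathcal I_i]\le1,\qquad i=1,\dots,N. \tag{5}
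$$

This property survives every change of the $m_k$ and $d_k$.

**Theorem 1 (Rank-One Coupling).** Under Assumption 1 and (5), every valid scheme has at most one local owner. The minimum of $\max_{i\ge0}{\rm ord}\,\Xi_i$ over valid schemes is exactly $\lceil\nu/2\rceil$.

In the motivating example, take $\sigma$ large enough that all modes are critical. After almost every perturbation, however small, some designer needs a model of order at least $n$. If the local models keep order at most $2\sqrt n$, the global model needs order at least $2n-2\sqrt n$.

### C. Networks with Arbitrary Topology

**Theorem 2 (Bounded Number of Owners).** For every $b$ there is a finite $f(b)$ with the following property. Let Assumptions 1 and 2 hold, and let every cluster induce a connected subgraph and have at most $b$ boundary nodes. Then every chain has length at most $f(b)$. Hence every valid scheme has at most $f(b)$ local owners and satisfies

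$$
{\rm ord}\,\Xi_0\ge\nu-f(b)\max_{i\ge1}{\rm ord}\,\Xi_i,
\qquad
\max_{i\ge0}{\rm ord}\,\Xi_i\ge\frac{\nu}{f(b)+1}.
$$

For example, cut a lattice or an expander with generic parameters into connected clusters of bounded size, and let all modes be critical. If the local models have bounded order, the global model has order at least $2n-O(1)$. In this setting, a global model of essentially full size, as in the robust decomposition of [1], is unavoidable.

The proof plays two facts against each other. The first is that owners must act on the rest of the network in independent directions.

**Lemma 3 (Independence of Owners).** Under Assumption 1, consider a chain with nonzero modes. Let $S$ and $T\neq\emptyset$ be node sets, and let $k$ satisfy

$$
{\rm rank}\,G[S,T\cup S_k]={\rm rank}\,G[S,T]. \tag{6}
$$

Then

$$
\begin{aligned}
(Gp_k)[T]&\notin{\rm span}\{(Gp_i)[T]: i<k,\ S_i\subset S\},\\
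(Gq_k)[T]&\notin{\rm span}\{(Gq_j)[T]: j>k,\ S_j\subset S\}.
\end{aligned}
$$

Many independent signals cannot cross a small cut, so a long chain forces a highly connected region, which contains a large grid minor. The second fact is that a generic grid mixes the signals so thoroughly that (4) imposes quadratically many independent conditions. The vectors $p_k,q_k$ supply only linearly many unknowns.

*Remark:* Sparse exchange of control inputs changes only the constant. Suppose that each local $\Phi_i$ also receives $\hat u_j$ from at most $\Delta$ other local subcontrollers. Proposition 1 is unaffected. Every subgraph of the undirected exchange graph has average degree at most $2\Delta$, so this graph can be colored with $2\Delta+1$ colors. The proof of Lemma 2 applies to each color class. Under the hypotheses of Theorem 2, there are thus at most $(2\Delta+1)f(b)$ local owners.

The value of $f(b)$ given by our proof, stated in (9), is very large. For densely coupled boundaries, the counting step alone gives a small bound.

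**Proposition 2.** Under Assumptions 1 and 2, suppose that $|S_i|\le b$ for all $i$ and that all boundary nodes of the network are pairwise adjacent. Then a valid scheme has at most $4b-3$ local owners.

## IV. Distributed Design for Hub Networks

Proposition 2 might suggest that $f(b)$ can be taken linear in $b$. This section shows that sparse networks can have exponentially many owners.

**Definition 4 (Hub Network).** Let $h\ge0$ and $r\ge h+1$. For each binary word $i$ of length $h$, take a *leaf cluster* $\mathcal I_i$, which is any connected graph on $r$ nodes. Add one *hub* node for each binary word of length less than $h$, and one further hub $*$. Join $h+1$ distinct nodes of $\mathcal I_i$, one each, to $*$ and to the $h$ hubs that are proper prefixes of $i$. Each hub forms a cluster by itself.

This network has $n=2^h(r+1)$ nodes. Its clusters are connected and have at most $h+1$ boundary nodes.

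**Theorem 3 (Arbitrary Allocation of Modes).** Consider a hub network under Assumption 1. For every factorization $\chi_{\rm c}=\prod_{i\in\{0,1\}^h}\chi_i$ into monic real polynomials, there is a valid scheme in which leaf cluster $i$ owns the roots of $\chi_i$ and ${\rm ord}\,\Xi_i=\deg\chi_i$. The global and hub subcontrollers are unused. In particular, all models can have order at most $2(r+1)$.

When $\nu=2n$, all $2^h$ leaf clusters can be owners. Any $f$ for which Theorem 2 holds therefore satisfies

$$
f(b)\ge2^{b-1}.
$$

For $r=h+1$ and $h\ge2$, all model orders are at most $2\log_2n$. By comparison, the models of an exact hierarchical model decomposition have orders $2N$ and $2|\mathcal I_i|$, and the largest of these is never below $2\sqrt n$.

In the construction, every designer reaches the modes through the hub $*$, which creates the same interference between any two designers. For $i<j$ in lexicographic order, this interference is canceled through the hub at the longest common prefix of $i$ and $j$. This is the familiar dyadic decomposition of a linear order, and it uses only $h$ further boundary nodes per cluster. The canceling term has poles at the modes. We split it between the observer of $i$ and the input filter of $j$ so that neither receives a pole at its own designer's modes.

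*Remark:* Only the models are small. The filters are computed once from the entire network, and we do not bound their order or gain.

## V. Examples

The scalability study of [1, Sec. VI-A] includes a network of $180$ oscillators in clusters of sizes $60$, $40$, and $80$. Its global model has order $6$, and its local models have order at most $160$. Perturb each $m_k$ and $d_k$ independently and uniformly by up to $20\%$, as in [1, Sec. V-A], and take $\sigma=0.3$. Then $\nu=360$, and Theorem 1 applies with probability one. If the local models still have order at most $160$, the global model must have order at least $200$.

Next, take a generic hub network with $h=10$ and $r=11$, and let all $24576$ modes be critical. Theorem 3 distributes them among $1024$ independent designers, each with a model of order $24$. If the graph is completed by adding lines with generic weights, Proposition 2 shows that some model must have order at least $586$.

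## VI. Conclusion

For generic oscillator networks with connected clusters and bounded boundaries, only a bounded number of designers can own modes in any scheme of Definition 1. For rank-one coupling, we have determined the optimal largest model order exactly. Logarithmic boundaries can remove the obstruction, as the hub networks show.

The best possible $f(b)$ remains open, and the gap between $2^{b-1}$ and (9) is wide. It would also be useful to quantify how the bounds relax when the designers accept a gain constraint.

## Appendix: Proofs of Theorems

### Modes and ownership

*Proof of Lemma 1:* Put $\mathbb K=\mathbb Q(\alpha)$ and $F(X)=\det(L+{\rm D}(X_k))\in\mathbb K[X_1,\dots,X_n]$. This polynomial has degree one in each variable, so a nontrivial factorization would split the variables into two nonempty sets. Take an edge $kl$ between these sets. The coefficient of $\prod_{j\ne k,l}X_j$ in $F$ is $(X_k+L_{kk})(X_l+L_{ll})-\alpha_{kl}^2$. This is not a polynomial in $X_k$ times a polynomial in $X_l$. Hence $F$ is irreducible.

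Let $\lambda\ne0$ be a mode and put $x_k=m_k\lambda^2+d_k\lambda$. Since $F(x)=0$, the transcendence degree of $\mathbb K(x)$ over $\mathbb K$ is at most $n-1$. The field $\mathbb K(x,\lambda,m)$ contains every $d_k$, so its transcendence degree is at least $2n$. It follows that the first degree equals $n-1$ and that $\lambda,m_1,\dots,m_n$ are algebraically independent over $\mathbb K(x)$.

The prime ideal of polynomials vanishing at $x$ therefore has height one, so it is generated by $F$. A proper minor of $L+{\rm D}(X_k)$ has degree less than $n$ and lies in this ideal only if it is zero. This proves (c), and also (b) for $\lambda\neq0$. At $\lambda=0$, (b) holds because proper principal submatrices of $L$ are positive definite.

Let $F_k\ne0$ be the principal minor of $M(\lambda)$ that omits $k$. Then $\chi'(\lambda)=\sum_k(2m_k\lambda+d_k)F_k$. At $\lambda=0$ this is nonzero by Assumption 1. For $\lambda\ne0$, we have $F_k\in\mathbb K(x)$, and

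$$
\lambda\chi'(\lambda)=\textstyle\sum_k(m_k\lambda^2+x_k)F_k\ne0
$$

by the independence just shown. Finally, the residue ${\rm adj}\,M(\lambda)/\chi'(\lambda)$ is symmetric, has rank one, and has no zero on its diagonal. This proves (a). $\square$

*Proof of Proposition 1:* Put $\hat H={\rm D}(\hat H_i)$ and $E=H-\hat H$. Choose a nonreal $s_0$ with ${\rm Re}\,s_0>-\sigma$ that is neither a mode nor an eigenvalue of a model, and at which no nonzero block of $E$ vanishes.

Let $R_i=K_i(I-\hat H_iK_i)^{-1}$. By the Youla parameterization [14], controllers in $\mathcal K_i$ realize $R_i=R_i^0+D_iQ_i\tilde D_i$ for every stable strictly proper $Q_i$. Here $D_i,\tilde D_i$ are the denominators of coprime factorizations of $\hat H_i$, and they are invertible at $s_0$. Since $s_0$ is nonreal, $Q_i(s_0)$, and hence $R_i(s_0)$, can be any complex matrix.

With $K={\rm D}(K_i)$ and $R={\rm D}(R_i)$, we have $I-HK=(I-ER)(I-\hat HK)$. Hence

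$$
(I-ER)^{-1}=I+EK(I-HK)^{-1}.
$$

Validity makes the right-hand side finite at $s_0$. Thus $I-E(s_0)R(s_0)$ is invertible for every block diagonal $R(s_0)$.

Draw an arc $j\to i$ whenever $E_{ij}\ne0$, loops included. Suppose that there is a cycle, and take a shortest one. Each $i$ on it has exactly one in-neighbor $i^-$ on it. Choose vectors $\xi_i$ on the cycle with $E_{ii^-}(s_0)\xi_{i^-}\ne0$, and let $R_i(s_0)$ map this vector to $\xi_i$. Set $\xi_i$ and $R_i(s_0)$ to zero off the cycle. Then $R(s_0)E(s_0)\xi=\xi\neq0$, which contradicts invertibility. So $E$ is strictly block lower triangular in some ordering.

By (2), $H=UGV+W$ for rational matrices $U,V,W$ without poles in ${\rm Re}\,s\ge-\sigma$. The residue of $H$ at a critical mode therefore has rank at most one. Being block triangular, it has at most one nonzero diagonal block.

Let $K_i$ have realization $(A_i^K,B_i^K,C_i^K)$, and let $\chi_{\rm f}$ be the characteristic polynomial of the filters. For block triangular $H$, the closed-loop characteristic polynomial is a constant multiple of

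$$
\chi\,\chi_{\rm f}\prod_i\det\big(sI-A_i^K-B_i^KH_{ii}C_i^K\big). \tag{7}
$$

A critical mode that is a pole of no $H_{ii}$ would be a root of (7), contrary to validity. $\square$

*Proof of Lemma 2:* Substitute $v_k=u_k-(m_ks^2+d_ks)\theta_k$ into $\Phi_i$. For local indices $i,j$, this gives

$$
H_{ij}=U_iP_i^{\sf T}GP_jV_j\quad(i\ne j),\qquad H_{ii}=U_iP_i^{\sf T}GP_iV_i+W_i,
$$

where $U_i$ and $W_i$ are finite at the critical modes. Order the local owners as in Proposition 1. For each owner $k$, choose an owned mode $\lambda_k$ and an entry of $H_{kk}$ with that pole. The corresponding row $p_k^{\sf T}$ of $U_kP_k^{\sf T}$ and column $q_k$ of $P_kV_k$ are supported on $\mathcal I_k$, see $\lambda_k$, and satisfy (4).

It remains to move the supports to $S_k$. Put $O=\mathcal I_k\setminus S_k$, and let $y$ be $M[O,O]^{-1}p_k[O]$ padded with zeros. Then $p_k-My$ is supported on $S_k$, and it sees $\lambda_k$ by Lemma 1(a) and (b). For $j\ne k$ we have $(My)^{\sf T}Gq_j=y^{\sf T}q_j=0$, so replacing $p_k$ by $p_k-My$ preserves (4). Treat $q_k$ in the same way. $\square$

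Both constructions in this paper use the following observation.

**Lemma 4.** Under Assumption 1, let $\chi_{\rm c}=\prod_i\chi_i$ with monic real factors. Suppose that filters (2) with scalar $\hat u_i,\psi_i$ make $H$ triangular in some ordering, and that every root of $\chi_i$ is a pole of $H_{ii}$. Then there is a valid scheme in which subcontroller $i$ owns these roots and ${\rm ord}\,\Xi_i=\deg\chi_i$.

*Proof:* By the residue argument above, no critical mode is a pole of two diagonal entries. Thus $H_{ii}=\hat H_i+W_i$, where $W_i$ is stable and proper and $\hat H_i$ is strictly proper with denominator $\chi_i$. Subtract $W_i\hat u_i$ from $\psi_i$, and let $\Xi_i$ be a minimal realization of $\hat H_i$. Then (7) is a stable polynomial times the product of the characteristic polynomials of the loops $(\Xi_i,K_i)$. $\square$

Unused subcontrollers are covered by taking zero filters and $\chi_i=1$.

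*Proof of Theorem 1:* Suppose that a chain contains indices $i<j$, and write $\mathcal I_i^c=\mathcal V\setminus\mathcal I_i$. From $MG=I$,

$$
M[\mathcal I_i,\mathcal I_i]\,G[\mathcal I_i,\mathcal I_j]=-L[\mathcal I_i,\mathcal I_i^c]\,G[\mathcal I_i^c,\mathcal I_j].
$$

By (5), $G[\mathcal I_i,\mathcal I_j]$ has rank at most one. For $k\in\mathcal I_i$ and $l\in\mathcal I_j$, it follows that

$$
G_{kl}\;p_i^{\sf T}Gq_j=(p_i^{\sf T}Ge_l)(e_k^{\sf T}Gq_j).
$$

Both factors on the right are nonzero, because unit vectors see every mode. This contradicts (4). So there is at most one local owner, and (3) gives the lower bound.

Since zero is a real critical mode, $\chi_{\rm c}=\chi_0\chi_1$ for monic real factors of degrees $\lceil\nu/2\rceil$ and $\lfloor\nu/2\rfloor$. Put $g_i=\chi_{1-i}/(s+\sigma+1)^\nu$ for $i=0,1$, choose $k\in\mathcal I_1$, and set

$$
u=e_k(g_0\hat u_0+g_1\hat u_1),\qquad \psi_0=g_0\theta_k,\qquad \psi_1=g_1\theta_k-g_1G_{kk}g_0\,\hat u_0 .
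$$

The function $g_1G_{kk}g_0$ is stable, $H_{10}=0$, and $H_{ii}=g_i^2G_{kk}$ has the roots of $\chi_i$ as poles. Lemma 4 applies. $\square$

### Arbitrary topology

*Proof of Lemma 3:* Since $G$ is symmetric, reversing a chain and exchanging $p$ with $q$ gives a chain. It therefore suffices to prove the first assertion.

Suppose that $(Gp_k)[T]=(Gp)[T]$, where $p$ is a linear combination of vectors $p_i$ with $i<k$ and $S_i\subset S$. Then $p^{\sf T}Gq_k=0$ by (4). The vector $p$ may have a pole at $\lambda_k$, so we replace it.

If $S$ is empty, put $\tilde p=0$. Otherwise choose a nonsingular submatrix $G[S',T']$ of $G[S,T]$ of maximum size, which is at least one by Lemma 1(a). Let $\tilde p$ be supported on $S'$ with

$$
\tilde p[S']^{\sf T}=p_k^{\sf T}G[\mathcal V,T']\,G[S',T']^{-1}.
$$

Because $p_k^{\sf T}G[\mathcal V,T]$ lies in the row space of $G[S,T]$, we have $(G\tilde p)[T]=(Gp_k)[T]$.

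By Cramer's rule, the nonzero entries of $G[\mathcal V,T']G[S',T']^{-1}$ are ratios of minors of $G$ of equal size. By Jacobi's complementary minor identity, they are, up to sign, ratios of proper minors of $M$. Lemma 1(c) shows that $\tilde p$ is finite at $\lambda_k$.

Taking the residue of $(G(p_k-\tilde p))[T]=0$ at $\lambda_k$ and using Lemma 1(a), we find that $\tilde p$ sees $\lambda_k$. Hence $\tilde p^{\sf T}Gq_k\ne0$.

On the other hand, $\tilde p-p$ is supported on $S$ and annihilates the columns of $G$ indexed by $T$. By (6), it also annihilates those indexed by $S_k$. Thus $\tilde p^{\sf T}Gq_k=p^{\sf T}Gq_k=0$, a contradiction. $\square$

For a set $\mathcal F$ of chain indices, write $S(\mathcal F)=\bigcup_{k\in\mathcal F}S_k$.

**Lemma 5.** Under Assumption 1, let $\mu\ge1$ be an integer and put $\rho=2\mu b$. Consider a chain with nonzero modes, boundaries of size at most $b$, and length at least $\mu\,4^{(\rho+1)^\mu}$. There are indices

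$$
i_1<\dots<i_\mu<j_\mu<\dots<j_1
$$

and a set $\mathcal F$ of at least $4\mu$ indices with the following property. If $\mathcal F'\subset\mathcal F$, $|\mathcal F'|\ge|\mathcal F|/4$, and $T=S(\mathcal F')$, then the $\mu$ vectors $(Gp_{i_a})[T]$ are linearly independent, and so are the $\mu$ vectors $(Gq_{j_a})[T]$.

*Proof:* Put $\delta_a=4^{-(\rho+1)^{\mu-a}}$, so that $\delta_{a-1}=\delta_a^{\rho+1}$ and $\delta_\mu=1/4$. Let $\mathcal F_0$ contain all indices, and put $S^{(0)}=\emptyset$. We construct nested sets $\mathcal F_a$ such that

$$
\mu\le\delta_0|\mathcal F_0|\le\delta_1|\mathcal F_1|\le\dots\le\delta_\mu|\mathcal F_\mu| . \tag{8}
$$

Given $\mathcal F_{a-1}$, let $i_a$ and $j_a$ be its smallest and largest elements, and put $S^{(a)}=S^{(a-1)}\cup S_{i_a}\cup S_{j_a}$. For nonempty $\mathcal F'$, the number

$$
r_a(\mathcal F')={\rm rank}\,G[S^{(a)},S(\mathcal F')]
$$

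lies between $1$ and $\rho$. Start from $\mathcal F_{a-1}\setminus\{i_a,j_a\}$, which contains at least half of $\mathcal F_{a-1}$ because $|\mathcal F_{a-1}|\ge4$. Whenever the current set has a subset of relative size at least $\delta_a$ with smaller $r_a$, pass to that subset. After at most $\rho-1$ passes we stop at a set $\mathcal F_a$. Then $|\mathcal F_a|\ge\delta_a^\rho|\mathcal F_{a-1}|$, which gives (8).

Take $\mathcal F=\mathcal F_\mu$, and let $\mathcal F'$ be as in the statement. By (8), $|\mathcal F'|\ge\delta_a|\mathcal F_a|$, so $r_a(\mathcal F')=r_a(\mathcal F_a)$ for every $a\ge1$. For $a<\mu$, both $i_{a+1}$ and $j_{a+1}$ lie in $\mathcal F_a$, so each satisfies (6) with $S=S^{(a)}$. For $a=0$, (6) is trivial. By Lemma 3, each vector in either list lies outside the span of its predecessors. $\square$

A *minor model* of a grid in a graph assigns disjoint connected *branch sets* to the grid nodes, with an edge between the branch sets of any two adjacent grid nodes.

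**Lemma 6.** Suppose that a graph has a minor model of the $z\times z$ grid, and that a set $Z$ consists of one node from each branch set of the first column. Let $X$ be a symmetric matrix whose diagonal and edge entries are algebraically independent over $\mathbb Q$ and whose other entries are zero. Then the $z(z+1)/2$ entries on and above the diagonal of the Schur complement of $X$ onto $Z$ are algebraically independent over $\mathbb Q$.

*Proof:* It suffices to show that, as $X$ ranges over real matrices with this pattern, the closure of the set of Schur complements has nonempty interior.

First let the graph be the grid itself. Let $\mathsf A$ be the adjacency matrix of the path on $z$ nodes. The characteristic polynomials $\pi_j$ of paths satisfy $\pi_0=1$, $\pi_1=x$, and $\pi_{j+1}=x\pi_j-\pi_{j-1}$, so consecutive ones are coprime.

Take $X^0$ with zero diagonal, $+1$ on edges within a column, and $-1$ on edges within a row. The eigenvalues of its block on grid columns $2,\dots,z$ are differences of a root of $\pi_z$ and a root of $\pi_{z-1}$. Hence this block is invertible.

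Consider the vector that equals $\xi$ on the first column and whose image under $X^0$ vanishes on the other columns. Its $j$th column is $\pi_{j-1}(\mathsf A)\xi$, by the recurrence and $\pi_z(\mathsf A)=0$. Its value at $u=(i,j)$ is thus $g_u^{\sf T}\xi$, where $g_u=\pi_{j-1}(\mathsf A)e_i$. Consequently, the derivative of the Schur complement at $X^0$ with respect to the entry $(u,u')$ is a positive multiple of

$$
g_ug_{u'}^{\sf T}+g_{u'}g_u^{\sf T}.
$$

Given $1\le a\le a'\le z$, put $\ell=\lfloor(a'-a)/2\rfloor$, $u=(a+\ell,\ell+1)$, and $u'=(a'-\ell,\ell+1)$. These nodes are equal or adjacent. The vectors $g_u$ and $g_{u'}$ are supported on $[a,a+2\ell]$ and $[a'-2\ell,a']$, respectively, and equal one at the ends of these intervals. The derivative is therefore supported on $[a,a']^2$ and has a nonzero $(a,a')$ entry. By induction on $a'-a$, these derivatives span all symmetric matrices. The image thus contains an open set.

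For a general graph, take a grid matrix $X'$ near $X^0$. Choose a representative of each branch set, using the nodes of $Z$ in the first column. Place the diagonal entries of $X'$ on the representatives and its edge entries on the corresponding edges of the minor model. To the resulting quadratic form, add $\tau(x_k-x_l)^2$ for each edge of a spanning tree of each branch set, and add $x_k^2$ for each unused node.

Use as coordinates the values at the representatives, the differences along tree edges, and the values at unused nodes. This change keeps the coordinates on $Z$. Eliminating the last two groups gives $X'+O(1/\tau)$. As $\tau\to\infty$, the Schur complement onto $Z$ therefore tends to that of $X'$. $\square$

We now state the graph theorem that we use. A *separation* $(A,B)$ of $\Gamma$ is a pair of edge-disjoint subgraphs with union $\Gamma$. Its *order* is $|V(A)\cap V(B)|$. A *tangle of order* $\kappa$ is a set $\mathcal T$ of separations of order less than $\kappa$ such that:

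1. For every separation $(A,B)$ of order less than $\kappa$, $\mathcal T$ contains $(A,B)$ or $(B,A)$.
2. $A_1\cup A_2\cup A_3\ne\Gamma$ whenever $(A_l,B_l)\in\mathcal T$ for $l=1,2,3$.
3. $V(A)\ne\mathcal V$ whenever $(A,B)\in\mathcal T$.

**Rooted grid theorem** [12, statement 1.2]. For all $1\le z\le g$ there is $\kappa(z,g)$ with the following property. Let $\mathcal T$ be a tangle of order at least $\kappa(z,g)$ in a graph, and let $Z$ be a set of $z$ nodes. Suppose that no $(A,B)\in\mathcal T$ of order less than $z$ has $Z\subset V(A)$. Then the graph has a minor model of the $g\times g$ grid in which each of the first $z$ branch sets of the first column contains a node of $Z$. Moreover, if $(A,B)\in\mathcal T$ and $V(A)$ contains all branch sets of some row, then $(A,B)$ has order at least $g$.

*Proof of Theorem 2:* Choose an integer $\kappa>8b^2$ with $\kappa\ge\kappa(z,z+1)$ for all $1\le z\le8b^2$. Put

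$$
\mu=3\kappa,\qquad f(b)=\mu\,4^{(2\mu b+1)^\mu}. \tag{9}
$$

Suppose that a chain is longer than $f(b)$. Discard the member with mode zero, if there is one, and apply Lemma 5. Call the clusters indexed by $\mathcal F$ *marked*. There are at least $12\kappa$ of them. Call a subgraph *heavy* if its node set contains at least a quarter of the marked clusters.

*Step 1: Reduction to a separator.* Let $(A,B)$ be a separation, and put $Z=V(A)\cap V(B)$ and $O=V(A)\setminus Z$. For $p$ supported on $V(A)$, let $y_p$ be $M[O,O]^{-1}p[O]$ padded with zeros, and put $\bar p=p-My_p$. Then $\bar p$ is supported on $Z$. For two such vectors $p,q$,

$$
(Gp)[V(B)]=(G\bar p)[V(B)],\qquad
p^{\sf T}Gq=\bar p^{\sf T}G\bar q+y_p^{\sf T}My_q . \tag{10}
$$

Suppose that $B$ is heavy. By Lemma 5 and the first identity in (10), the vectors $\bar p_{i_a}$ with $S_{i_a}\subset V(A)$ are linearly independent. So are the vectors $\bar q_{j_a}$ with $S_{j_a}\subset V(A)$.

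*Step 2: A tangle.* Let $\mathcal T$ consist of the separations $(A,B)$ of order less than $\kappa$ in which $A$ is not heavy. In any separation of order less than $\kappa$, fewer than $\kappa$ clusters meet $Z$. Every other cluster, being connected, lies on one side. Hence more than $\kappa$ of the clusters $i_1,\dots,i_{3\kappa}$ lie on the same side. If both sides were heavy, Step 1 would give more than $\kappa$ independent vectors supported on $Z$, which is impossible. This proves the first tangle axiom.

If $(A,B)\in\mathcal T$, then $A$ meets fewer than $|\mathcal F|/4+\kappa\le|\mathcal F|/3$ marked clusters. This proves the other two axioms and shows that $B$ is heavy.

*Step 3: A grid behind the separator.* Put $t=4b$, and let $S$ be the union of the boundaries of the clusters $i_1,\dots,i_t,j_1,\dots,j_t$. Then $|S|\le8b^2$. By the first and third axioms, $\mathcal T$ contains the separation whose first side is the edgeless graph on $S$ and whose second side is $\Gamma$.

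Choose $(A,B)\in\mathcal T$ of minimum order subject to $S\subset V(A)$. Define $Z$ and $O$ as in Step 1, and put $z=|Z|$. Then $z\le8b^2$, and $z\ge t$ by Step 1.

Suppose that $(A',B')\in\mathcal T$ has order less than $z$ and $Z\subset V(A')$. The separator of $(A\cup A',B\cap B')$ is contained in $V(A')\cap V(B')$. This separation belongs to $\mathcal T$, since otherwise $A$, $A'$, and $B\cap B'$ would violate the second axiom. That contradicts minimality. So the rooted grid theorem applies to $Z$ with $g=z+1$.

Each of the $z$ rooted branch sets contains exactly one node of $Z$. The other branch sets avoid $Z$, have a connected union, and include the whole last row. Since $(A,B)$ has order less than $g$, they all lie in $V(B)\setminus Z$.

Intersect each rooted branch set with $V(B)$. It stays connected, because it meets $Z$ in a single node. Merge it with its neighbor in the second column, and delete the last row. The result is a minor model of the $z\times z$ grid in the subgraph induced by $V(B)$, rooted at $Z$ as in Lemma 6.

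*Step 4: Counting.* The diagonal and edge entries of $M$, as elements of $\mathbb F$, are algebraically independent over $\mathbb Q$. This follows from Assumptions 1 and 2 by evaluating at $s=1$. Let $\mathbb K$ be generated over $\mathbb Q$ by the entries in the rows indexed by $O$. Let $\Sigma$ be the Schur complement of $M[V(B),V(B)]$ onto $Z$, and put $Y=G[Z,Z]$. Then

$$
Y^{-1}=\Sigma-M[Z,O]\,M[O,O]^{-1}M[O,Z].
$$

The subtracted matrix has entries in $\mathbb K$, while $\Sigma$ involves none of the generators of $\mathbb K$. By Lemma 6, the field $\mathbb K(Y)=\mathbb K(\Sigma)$ has transcendence degree $z(z+1)/2$ over $\mathbb K$.

Scale each of $p_{i_1},\dots,p_{i_t},q_{j_1},\dots,q_{j_t}$ so that one of its entries is $1$. This preserves (4) and linear independence. Adjoining their entries to $\mathbb K$ gives a field $\mathbb K'$ of transcendence degree at most $2t(b-1)$ over $\mathbb K$.

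Let $\bar P,\bar Q$ be the $z\times t$ matrices with columns $\bar p_{i_a}[Z]$ and $\bar q_{j_a}[Z]$. They have entries in $\mathbb K'$, and they have full column rank by Step 1. Since every $i_a$ precedes every $j_{a'}$, (4) and (10) show that all $t^2$ entries of $\bar P^{\sf T}Y\bar Q$ lie in $\mathbb K'$.

Regard these entries as linear forms in a symmetric matrix. A linear relation among them is a matrix $\Lambda$ for which $\bar P\Lambda\bar Q^{\sf T}$ is skew-symmetric. The map $\Lambda\mapsto\bar P\Lambda\bar Q^{\sf T}$ is injective, and the skew-symmetric matrices with columns in ${\rm im}\,\bar P$ form a space of dimension $t(t-1)/2$. So at least $t(t+1)/2$ of the forms are independent, and $Y$ satisfies that many independent affine equations over $\mathbb K'$. Comparing transcendence degrees gives

$$
\frac{z(z+1)}2\le2t(b-1)+\frac{z(z+1)}2-\frac{t(t+1)}2 .
$$

Thus $t+1\le4(b-1)$, which contradicts $t=4b$. Every chain therefore has length at most $f(b)$. Lemma 2 and (3) give the remaining assertions. $\square$

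*Proof of Proposition 2:* Let $Z$ be the set of all boundary nodes. Then $G[Z,Z]^{-1}$ equals $M[Z,Z]$ minus a matrix depending only on the other entries of $M$. Since $Z$ is a clique, the entries of $G[Z,Z]$ on and above the diagonal are algebraically independent over $\mathbb Q$.

After scaling, the vectors of a chain of length $J$ generate a field of transcendence degree at most $2J(b-1)$. The $J(J-1)/2$ equations (4) are nontrivial and involve disjoint sets of entries of $G[Z,Z]$. As in Step 4, $J(J-1)/2\le2J(b-1)$, so $J\le4b-3$. $\square$

### Hub networks

*Proof of Theorem 3:* Write $w\preceq i$ if $w$ is a prefix of $i$. The *ancestors* of a hub $w\neq *$ are $*$ and the proper prefixes of $w$. Let $\mathcal D_w$ consist of all hubs and all nodes of leaf clusters whose words have $w$ as a prefix. Let $\phi_w$ be $M[\mathcal D_w,\mathcal D_w]^{-1}e_w$ padded with zeros, and put $\gamma_w=\phi_w[w]$. By Lemma 1(b), $\phi_w$ is finite and $\gamma_w$ is nonzero at every mode.

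The vector $M\phi_w$ equals $e_w$ plus a vector supported on the ancestors of $w$. For distinct hubs $w,w'\ne *$, one of the two, say $w'$, lies outside the other's set $\mathcal D_w$, and so do its ancestors. Hence

$$
\phi_w[*]=0,\qquad \phi_w^{\sf T}M\phi_w=\gamma_w,\qquad \phi_w^{\sf T}M\phi_{w'}=0\quad(w\ne w'). \tag{11}
$$

Put $\beta_w=\prod_{j:\,w1\preceq j}\chi_j$, and define

$$
p_i^\circ=e_*+\sum_{w:\,w0\preceq i}\frac{1}{\beta_w}M\phi_w,
\qquad
q_i^\circ=e_*-\sum_{w:\,w1\preceq i}\frac{\beta_wG_{**}}{\gamma_w}M\phi_w .
$$

For $i<j$ in lexicographic order, exactly one $w$ satisfies both $w0\preceq i$ and $w1\preceq j$. By (11),

$$
(p_i^\circ)^{\sf T}Gq_j^\circ=G_{**}-\frac1{\beta_w}\cdot\frac{\beta_wG_{**}}{\gamma_w}\cdot\gamma_w=0 .
$$

Let $\lambda$ be a root of $\chi_i$. If $w0\preceq i$, then $\beta_w(\lambda)\ne0$, because the modes are simple. If $w1\preceq i$, then $\beta_w$ cancels the pole of $G_{**}$ at $\lambda$. So $p_i^\circ$ and $q_i^\circ$ are finite at $\lambda$. Both see $\lambda$, since $c_\lambda^{\sf T}M(\lambda)=0$ and $c_\lambda[*]\ne0$.

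These vectors are supported on the hubs adjacent to $\mathcal I_i$, and we now move them into the cluster. For each such hub $w$, including $*$, let $k$ be its unique neighbor in $\mathcal I_i$ and set $y_i[k]=p_i^\circ[w]/\alpha_{kw}$. Set the other entries of $y_i$ to zero. Then $p_i=p_i^\circ+My_i$ is supported on $\mathcal I_i$ and sees every root of $\chi_i$. Define $q_i=q_i^\circ+My_i'$ from $q_i^\circ$ in the same way. For $i<j$,

$$
p_i^{\sf T}Gq_j=(p_i^\circ)^{\sf T}Gq_j^\circ+(p_i^\circ)^{\sf T}y_j'+y_i^{\sf T}q_j^\circ+y_i^{\sf T}My_j'=0 .
$$

The two middle terms vanish because the supports are disjoint. The last vanishes because no edge joins two leaf clusters.

Multiply each $p_i$ and $q_i$ by the least common denominator of its entries, and divide by a sufficiently high power of $s+\sigma+1$. The vectors become stable and proper, and they still see the roots of $\chi_i$. Set $V_i=q_i[\mathcal I_i]$ and $\psi_i=p_i^{\sf T}\theta$, and let all other filters be zero. Lemma 4 gives the scheme.

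Finally, $\chi_{\rm c}$ is a product of at most $n=2^h(r+1)$ real factors of degree at most two. Assigning at most $r+1$ of them to each leaf cluster gives orders at most $2(r+1)$. $\square$
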